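\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{Deviations from spherical symmetry with unknown center and shape, in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
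Bai and Dette (2025) quantify the lack of spherical symmetry of a $p$-dimensional random vector by an $L^2$-distance and show that a kernel estimator of this distance is asymptotically normal. Their theory takes the center and the shape as known, and their confidence intervals are confined to low dimensions. We remove both restrictions. The distance is minimized over the center and the shape, so that it measures the deviation from the elliptical family. If the minimizer is unique, the minimized statistic has the same normal limit as if the minimizer were known, both under symmetry and away from it. Any positive degree $s$ of smoothness gives asymptotically exact confidence intervals in every dimension, with or without uniqueness. The rates are optimal. In particular, the root-$n$ limit law of Bai and Dette can be attained at all densities of smoothness $s$ if and only if $p<4s$. For two derivatives this means $p\le 7$.
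\end{abstract}

\section{Introduction}

Spherical and elliptical distributions are the usual substitute for the normal model in multivariate analysis, and many tests are available for them; see Baringhaus (1991), Koltchinskii and Li (1998), Koltchinskii and Sakhanenko (2000), Babi\'c et al.\ (2021) and Tang and Li (2024), and Cholaquidis et al.\ (2026) for parameterized group actions. Since exact symmetry is seldom credible, Bai and Dette (2025) proposed to estimate how large the deviation is. Their measure $\M^2$ is the squared $L^2$-distance of the density of $(\|Y\|,Y/\|Y\|)$ from the densities generated by spherical laws. Their main results, Theorems 3.1 and 3.2, establish the asymptotic normality of a $U$-statistic $\hM_n^2$ in the cases $\M^2=0$ and $\M^2>0$.

These results have two limitations. First, the symmetry refers to a known center and a known shape. A normal law with nonzero mean, for instance, counts as a deviation. Second, for $\M^2>0$ the statistic is centered at its expectation. For twice differentiable densities, their Remark 3.1 replaces the expectation by $\M^2$ if $p\le3$. It states an extension to $p\le6$ by bias reduction, and to $p\le8$ under additional smoothness.

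In this paper we minimize both the measure and the statistic over the center and the shape, and we allow any dimension $p\ge2$. The estimator is introduced in Section \ref{sec2}, and its limit distribution is derived in Section \ref{sec31}. Under elliptical symmetry the minimization does not affect the limit, and the density need not be differentiable. Away from symmetry we obtain the rate $n^{-1/2}+n^{-4s/(4s+p)}$ for every smoothness $s>0$, with centering at the measure itself. No curvature condition on the criterion and no preliminary estimator are required, and tails heavier than those of the Cauchy law are admitted. Section \ref{sec32} shows that these results cannot be improved, even if the density is held fixed as $n\to\infty$. In Section \ref{sec4} we construct a single pivot which covers symmetric and asymmetric laws, and unique and non-unique minimizers.

For a fixed quadratic functional several ingredients are classical. The rate and the threshold $s=p/4$ go back to Bickel and Ritov (1988); see also Birg\'e and Massart (1995), Laurent (1996), Gin\'e and Nickl (2008) and, on the sphere, Durastanti (2026). Normal limits in which the degenerate part of a $U$-statistic is not negligible are due to Hall (1984), Cattaneo et al.\ (2014) and Robins et al.\ (2016). It is also a familiar principle, going back to Bickel and Rosenblatt (1973), that a root-$n$ consistent estimator may be inserted in a smoothing statistic under the null hypothesis. These results do not cover a minimum, which could pick out a downward fluctuation of the degenerate part, and whose minimizer may converge slowly or not at all. The main step of our proof shows that the normalized degenerate part is asymptotically equicontinuous in the center and the shape, although its kernel concentrates on the diagonal. The reason is geometric: a small affine change almost preserves the distances between nearby points in polar coordinates. To our knowledge, the limit theorems for the minimized statistic and the impossibility result at the critical dimension $p=4s$ are new. All proofs are given in the appendix.

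\section{The minimum distance and its estimator}\label{sec2}

Let $Y$ be a random vector in $\R^p$, $p\ge2$, with Lebesgue density $q$. The following condition is in force throughout.

\begin{assumption}\label{assq}
The density $q$ is continuous, and $q(y)\le B(1+\|y\|)^{-p-\delta}$ for some $B>0$ and $\delta\in(0,1]$.
\end{assumption}

Let $\mathcal T$ be the set of pairs $\theta=(\mu,A)$, where $\mu\in\R^p$ and $A$ is a symmetric positive definite matrix with determinant one. Put
\[
T_\theta(y)=(\|z\|,z/\|z\|),\qquad z=A(y-\mu),
\]
where $z/\|z\|$ is a fixed unit vector if $z=0$. We regard $T_\theta(y)$ as a point $x=(u,v)$ of the cylinder $\mathcal X=\R\times\mathbb S^{p-1}\subset\R^{1+p}$. The cylinder carries the product $\mathrm dx$ of Lebesgue and surface measure, $\|\cdot\|_2$ is the norm of $L^2(\mathcal X)$, and $\omega_{p-1}$ is the area of the sphere. The density of $T_\theta(Y)$ and its non-spherical part are
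\begin{equation}\label{fg}
f_\theta(u,v)=\max(u,0)^{p-1}q(\mu+uA^{-1}v),\qquad g_\theta=f_\theta-\Pi f_\theta ,
\end{equation}
where $\Pi$ averages over $v$. By Proposition 2.1 of Bai and Dette (2025), their measure for the vector $A(Y-\mu)$ equals
\[
\M^2(\theta)=\|g_\theta\|_2^2 .
\]
We also define $\psi_\theta=g_\theta\circ T_\theta$ and $\sigma^2(\theta)=\Var\,\psi_\theta(Y)$. Note that $\E\psi_\theta(Y)=\M^2(\theta)$.

\begin{proposition}\label{prop21}
The function $\M^2(\cdot)$ is continuous on $\mathcal T$, has at most one zero, and tends to infinity as $\|\mu\|+\|A\|\to\infty$. The function $\sigma^2(\cdot)$ is continuous, and it is positive wherever $\M^2(\cdot)$ is positive.
\end{proposition}

For a nonempty compact set $\Theta\subset\mathcal T$ we consider
\[
\M^2=\min_{\theta\in\Theta}\M^2(\theta),\qquad \Theta_0=\{\theta\in\Theta:\M^2(\theta)=\M^2\}.
\]
The choice $\Theta=\{(0,I_p)\}$ gives the original measure, and fixing only $A=I_p$ gives the deviation from spherical symmetry about an unknown center. By Proposition \ref{prop21}, every sufficiently large $\Theta$ gives the minimum over $\mathcal T$, which vanishes exactly for elliptical laws. Proposition \ref{propT} below shows that such a set need not be known.

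To define the estimator, let $K$ be a probability density on $[-1,1]$ and $0<h\le1$. Let $L_h(v^\top v')=c_h\exp\{-\|v-v'\|^2/(2h^2)\}$ be the von Mises--Fisher density with concentration $\kappa=h^{-2}$. Denote by $\mathcal K_h$ the integral operator on $L^2(\mathcal X)$ with kernel $h^{-1}K((u-u')/h)L_h(v^\top v')$. We reduce the bias by iterated twicing (compare Newey et al., 2004). For a fixed integer $r\ge1$, let $J_h$ be the kernel of $I-(I-\mathcal K_h)^r$, and let $H_h$ be the kernel of $\{I-(I-\mathcal K_h)^r\}(I-\Pi)$. In terms of convolution powers on the line and on the sphere,
\[
H_h(x,x')=\sum_{j=1}^r(-1)^{j-1}\binom rj\frac1hK^{*j}\Big(\frac{u-u'}h\Big)\big\{L_h^{*j}(v^\top v')-\omega_{p-1}^{-1}\big\}.
\]
Given independent copies $Y_1,\dots,Y_n$ of $Y$, we set
\begin{equation}\label{est}
\hM_n^2(\theta)=\frac1{n(n-1)}\sum_{i\ne j}H_h\big(T_\theta(Y_i),T_\theta(Y_j)\big),\qquad \hM_n^2=\inf_{\theta\in\Theta}\hM_n^2(\theta).
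\end{equation}
By $\hat\theta_n$ we denote any $\Theta$-valued statistic with $\hM_n^2(\hat\theta_n)\le\hM_n^2+1/n$. For $r=1$ and $\Theta=\{(0,I_p)\}$, \eqref{est} is the statistic of Bai and Dette (2025) with $\kappa=h^{-2}$.

\section{Asymptotic properties and their optimality}\label{sec3}

\subsection{Limit distributions}\label{sec31}

Two rates appear in the results,
\[
\beta_n=\frac1{nh^{p/2}}\qquad\text{and}\qquad\gamma_n=\frac1{\sqrt n}+\beta_n .
\]
To describe smoothness, expand $g\in L^2(\mathcal X)$ in orthonormal spherical harmonics, with coefficients $g_{\ell m}(u)$ in degree $\ell$. With $\hat g_{\ell m}$ the Fourier transform, put
\[
\varrho_g(\mathrm d\xi,\ell)=\frac1{2\pi}\sum_m|\hat g_{\ell m}(\xi)|^2\dd\xi,\qquad \Lambda=1+\xi^2+\ell(\ell+p-2),\qquad\|g\|_{(s)}^2=\int\Lambda^s\dd\varrho_g .
\]
This is the norm of the Sobolev space $H^s(\mathcal X)$.

\begin{assumption}\label{assK}
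$K$ is a symmetric Lipschitz continuous probability density on $\R$ which vanishes outside $[-1,1]$ and has a nonnegative Fourier transform, such as $K(u)=\max(1-|u|,0)$. The bandwidth satisfies $h+\beta_n=O(n^{-\eta})$ for some $\eta>0$.
\end{assumption}

\begin{assumption}\label{assS}
For some $s>0$, the map $\theta\mapsto g_\theta$ is continuous from $\Theta$ to $H^s(\mathcal X)$.
\end{assumption}

By Lemma \ref{lemS}, Assumption \ref{assS} holds with $s=k\in\{1,\dots,p\}$ if $q$ is $k$ times continuously differentiable and
\begin{equation}\label{reg}
\|\nabla^jq(y)\|\le B(1+\|y\|)^{-p-\delta-j},\qquad j=0,\dots,k .
\end{equation}
This covers all finite mixtures of normal and $t$-densities. We begin with the mean $m_h(\theta)=\E\hM_n^2(\theta)$.

\begin{proposition}\label{propbias}
If $K$ is as in Assumption \ref{assK}, then $0\le m_h(\theta)\le\M^2(\theta)$, and $\sup_\Theta\{\M^2(\theta)-m_h(\theta)\}\to0$ as $h\to0$. If Assumption \ref{assS} holds with $s<r$, this supremum is $o(h^{2s})$.
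\end{proposition}

The integral $\nu_h=\int J_h^2(x,x')\dd x'$ does not depend on $x$ and is of exact order $h^{-p}$. Hence
\[
s_n^2(\theta)=\frac{2\nu_h\|f_\theta\|_2^2}{n(n-1)}
\]
is of exact order $\beta_n^2$. Our first theorem concerns the symmetric case.

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{assK} holds and that $\M^2=0$, so that $\Theta_0=\{\theta_0\}$. Then $\hat\theta_n\to\theta_0$ in probability,
\[
\hM_n^2=\hM_n^2(\theta_0)+\op(\beta_n)\qquad\text{and}\qquad\frac{\hM_n^2}{s_n(\theta_0)}\tod\mathcal N(0,1).
\]
\end{theorem}

For $r=1$ we have $\nu_h\sim(4\pi)^{-(p-1)/2}h^{-p}\int K^2$, which gives the variance in Theorem 3.1 of Bai and Dette (2025). Thus their limit survives the minimization, and their differentiability assumption can be dropped. Their bandwidth condition reads $nh^p\to\infty$ in our notation, whereas $h^p$ may now be almost as small as $n^{-2}$. The wider range is what allows us to center at $\M^2$ in the asymmetric case.

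\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{assK} and \ref{assS} hold with $s<r$, that $h^{2s}=O(\gamma_n)$, and that $\M^2>0$. Then
\begin{equation}\label{expan}
\hM_n^2=\inf_{\theta\in\Theta_0}\hM_n^2(\theta)+\op(\gamma_n)=\M^2+\Op(\gamma_n).
\end{equation}
\begin{itemize}
\item[(i)] If $\Theta_0=\{\theta_0\}$, then
\[
\frac{\hM_n^2-\M^2}{\{4\sigma^2(\theta_0)/n+s_n^2(\theta_0)\}^{1/2}}\tod\mathcal N(0,1).
\]
\item[(ii)] If $nh^p\to\infty$, then
\begin{equation}\label{rootn}
\sqrt n\,(\hM_n^2-\M^2)\tod2\min_{\theta\in\Theta_0}\mathbb G(\theta),
\end{equation}
where $\mathbb G$ is a continuous centered Gaussian process with covariance $\mathrm{Cov}(\psi_\theta(Y),\psi_{\theta'}(Y))$. For $\Theta_0=\{\theta_0\}$ the limit is $\mathcal N(0,4\sigma^2(\theta_0))$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem1}
(a) The conditions can be met for all $p$ and $s$. Put
\[
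\rho_n=n^{-4s/(4s+p)} .
\]
For every $c>0$ the bandwidth $h=cn^{-2/(4s+p)}$ is admissible and gives $\beta_n=c^{-p/2}\rho_n$.

(b) The single choice $r=\lfloor p/4\rfloor+1$, $h=(\log n/n)^{1/p}$ yields \eqref{rootn} for all $s>p/4$. Indeed, Assumption \ref{assS} remains true when $s$ is decreased to a value in $(p/4,r)$.

(c) Unlike Bai and Dette (2025), we use a positive definite Lipschitz kernel $K$, tie $\kappa$ to $h$, and impose a tail bound. If $\Theta$ is a single point, both theorems follow from Lemmas \ref{lemK}--\ref{lemCLT} and the positivity of $\sigma^2$. The tail bound may then be replaced by the boundedness of $f_\theta$, and the condition on $h$ in Assumption \ref{assK} by $h+\beta_n\to0$.
\end{remark}

The compact parameter set can be dispensed with.

\begin{proposition}\label{propT}
Suppose that Assumption \ref{assK} holds and that \eqref{reg} holds with $k=1$. Compute $\hM_n^2$ and $\hat\theta_n$ over $\Theta_n=\{\theta\in\mathcal T:\|\mu\|+\|A\|\le\log n\}$. Then there is a fixed compact set $\Theta$, containing all minimizers of $\M^2(\cdot)$ on $\mathcal T$, such that
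\[
\PP\Big(\hat\theta_n\in\Theta,\ \hM_n^2=\inf_{\theta\in\Theta}\hM_n^2(\theta)\Big)\to1 .
\]
Consequently, Theorems \ref{thm1}, \ref{thm2} and \ref{thm4} apply to $\M^2=\min_{\mathcal T}\M^2(\theta)$, with Assumption \ref{assS} understood to hold on every compact set.
\end{proposition}

\subsection{The exact range of dimensions}\label{sec32}

For $p\ge4s$, Remark \ref{rem1}(a) leaves an error of order $\rho_n$ whose constant can be made arbitrarily small. One may therefore hope to remove this error by a data-driven bandwidth. Minimax bounds over a ball of densities do not rule this out, because the density in Theorem \ref{thm2} is fixed. The next result rules it out for all estimators.

For $0<s\le p$, let $\mathcal Q_s$ be the set of densities with $\M^2>0$ which satisfy Assumption \ref{assS}, and which satisfy \eqref{reg} with $k=\lfloor s\rfloor$ for some $B$ and $\delta$. For integer $s$, Assumption \ref{assS} is redundant in this definition.

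\begin{theorem}\label{thm3}
Let $\Theta$ be any nonempty compact subset of $\mathcal T$, or $\Theta=\mathcal T$. Let $W_n=W_n(Y_1,\dots,Y_n)$ be any sequence of estimators.
\begin{itemize}
\item[(i)] If $p=4s$, there is a density in $\mathcal Q_s$ for which $\sqrt n(W_n-\M^2)$ does not converge in distribution to the limit in \eqref{rootn}.
\item[(ii)] If $p>4s$, there is a density in $\mathcal Q_s$ for which $W_n-\M^2$ is not $\op(\rho_n)$.
\end{itemize}
\end{theorem}

Together with Theorem \ref{thm2} and Remark \ref{rem1}, this determines the admissible dimensions. The conclusion applies in particular to the original measure.

\begin{corollary}
An estimator with the limit \eqref{rootn} at every density in $\mathcal Q_s$ exists if and only if $p<4s$. An estimator which is $\sqrt n$-consistent at every density in $\mathcal Q_s$ exists if and only if $p\le4s$. For $s=2$ these conditions are $p\le7$ and $p\le8$.
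\end{corollary}

\section{Pivotal confidence intervals and tests}\label{sec4}

The limits in Section \ref{sec3} depend on whether $\M^2$ vanishes and on whether the minimizer is unique. Neither is known in practice. We obtain a pivot by selecting $\theta$ on one part of the sample and evaluating the statistic on the other. Luedtke and van der Laan (2016) use a sequential form of this device for non-unique optimal treatment rules.

For fixed $\theta$, write $H_{ij}=H_h(T_\theta(Y_i),T_\theta(Y_j))$ and $\bar H_i=(n-1)^{-1}\sum_{j\ne i}H_{ij}$. Following Cattaneo et al.\ (2014), we estimate the variance of $\hM_n^2(\theta)$ by the corrected jackknife
\[
\hat v_n^2(\theta)=\Big|\frac4{n^2}\sum_{i=1}^n\big(\bar H_i-\hM_n^2(\theta)\big)^2-\frac2{n^4}\sum_{i\ne j}H_{ij}^2\Big| .
\]
Fix $\tau\in(0,1)$, and let $\tilde\theta_n$ be the approximate minimizer computed from the first $\lfloor\tau n\rfloor$ observations. Let $\tilde\M_n^2$ and $\tilde v_n^2$ be the $U$-statistic and its variance estimator at $\theta=\tilde\theta_n$, computed from the remaining observations. Both parts use the same bandwidth.

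\begin{theorem}\label{thm4}
Under the conditions of either Theorem \ref{thm1} or Theorem \ref{thm2},
\[
\frac{\tilde\M_n^2-\M^2}{\tilde v_n}\tod\mathcal N(0,1).
\]
Moreover, $\tilde v_n=\Op(\beta_n)$ if $\M^2=0$, and $\tilde v_n=\Op(\gamma_n)$ if $\M^2>0$.
\end{theorem}

Let $u_\alpha$ be the $\alpha$-quantile of the standard normal law. Since $\tilde v_n\to0$ in probability, we obtain the following consequences.

\begin{corollary}
Let the conditions of Theorem \ref{thm4} hold.
\begin{itemize}
\item[(a)] The interval with endpoints $\tilde\M_n^2\pm u_{1-\alpha/2}\tilde v_n$ covers $\M^2$ with probability tending to $1-\alpha$.
\item[(b)] For $\Delta\ge0$, the test which rejects $H_0:\M^2\le\Delta$ if $\tilde\M_n^2>\Delta+u_{1-\alpha}\tilde v_n$ is consistent and has asymptotic level $\alpha$.
\item[(c)] For $\Delta>0$, the same is true of the test which rejects $H_0:\M^2\ge\Delta$ if $\tilde\M_n^2\le\Delta+u_\alpha\tilde v_n$.
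\end{itemize}
\end{corollary}

The case $\Delta=0$ in (b) is a test of exact symmetry. As in Bai and Dette (2025), these statements refer to a fixed distribution. If $\Theta$ is a single point, Lemma \ref{lemCLT} shows that the sample need not be split.

\appendix
\section{Auxiliary results}

The positive constants $c,C$ do not depend on $n$, $h$ or $\theta\in\Theta$. We view $\Theta$ as a subset of $\R^d$, $d=p+p^2$, and write $\|Z\|_{\PP,k}=(\E|Z|^k)^{1/k}$. The kernel $K$ is always as in Assumption \ref{assK}. Assumption \ref{assq} gives
\begin{equation}\label{env}
f_\theta(u,v)\le C(1+|u|)^{-1-\delta},\qquad\theta\in\Theta .
\end{equation}
By dominated convergence, $f_\theta$ and $g_\theta$ depend continuously on $\theta$ in $L^2(\mathcal X)$. They therefore range over compact subsets of this space.

\begin{lemma}\label{lemK}
The kernels $J_h$ and $H_h$ are symmetric and vanish if $|u-u'|>rh$. They are bounded by $Ch^{-p}$ and have Lipschitz constant at most $Ch^{-p-1}$ in each argument. Moreover, $ch^{-p}\le\nu_h\le Ch^{-p}$, and for all $x$,
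\[
\int(|J_h|+|H_h|)\dd x'\le C,\qquad\int\|x-x'\|\,|J_h|\dd x'\le Ch,\qquad\int(J_h-H_h)^2\dd x'\le C/h .
\]
\end{lemma}

\begin{proof}
We have $c_h\asymp h^{1-p}$ and $\int\|v-v'\|^2L_h(v^\top v')\dd v'\le Ch^2$. Thus $\mathcal K_h$ has a symmetric Markov kernel with supremum at most $Ch^{-p}$, Lipschitz constant at most $Ch^{-p-1}$ and mean displacement at most $Ch$. Taking powers preserves the first two bounds, and displacements add. The difference $J_h-H_h$ is a linear combination of the functions $h^{-1}K^{*j}((u-u')/h)$. This proves everything except the lower bound for $\nu_h$. Since $\int J_h\dd x'=1$, the integral of $J_h$ over $\{\|x-x'\|\le Ch\}$ is at least $1/2$ for large $C$. This set has measure $O(h^p)$, so the Cauchy--Schwarz inequality gives $\nu_h\ge ch^{-p}$.
\end{proof}

Put $H_\theta(y,y')=H_h(T_\theta(y),T_\theta(y'))$, define $J_\theta$ in the same way, and let $\phi_{h,\theta}(y)=\E H_\theta(y,Y)$. The Hoeffding decomposition is
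\[
H_\theta(y,y')=m_h(\theta)+a_\theta(y)+a_\theta(y')+b_\theta(y,y'),\qquad a_\theta=\phi_{h,\theta}-m_h(\theta).
\]
Accordingly,
\begin{equation}\label{hoef}
\hM_n^2(\theta)=m_h(\theta)+S_n(\theta)+R_n(\theta),
\end{equation}
where
\[
S_n(\theta)=\frac2n\sum_ia_\theta(Y_i),\qquad R_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}b_\theta(Y_i,Y_j).
\]
Lemma \ref{lemK} and \eqref{env} imply
\begin{equation}\label{ab}
|\phi_{h,\theta}|+|a_\theta|\le C,\qquad|b_\theta|\le Ch^{-p},\qquad\sup_y\E\big[(|b_\theta|+|H_\theta|+|J_\theta|)(y,Y)\big]\le C .
\end{equation}

\begin{lemma}\label{lembias}
The assertions of Proposition \ref{propbias} hold. Furthermore,
\begin{equation}\label{phi}
\E\phi_{h,\theta}^2(Y)\le Cm_h(\theta),\qquad\E(\phi_{h,\theta}-\psi_\theta)^2(Y)\le C\{\M^2(\theta)-m_h(\theta)\},
\end{equation}
and for $0<s\le r$ and $0<h\le1$, with $C$ depending only on $p,s,K$,
\begin{equation}\label{bias}
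\M^2(\theta)-m_h(\theta)\le Ch^{2s}\|g_\theta\|_{(s)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the Funk--Hecke formula, $\mathcal K_h$ multiplies $\hat g_{\ell m}(\xi)$ by $t_h=\hat K(h\xi)\lambda_\ell$. Here $\lambda_\ell=\int P_\ell(v^\top v')L_h(v^\top v')\dd v'$, and $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. The kernel $\exp(v^\top v'/h^2)$ is positive definite, so $0\le t_h\le1$. From $|P_\ell'|\le\ell(\ell+p-2)/(p-1)$ on $[-1,1]$ and $1-\hat K(\xi)\le\xi^2/2$ we obtain $1-t_h\le Ch^2\Lambda$.

Let $\mathcal H_h$ be the operator with kernel $H_h$, so that $\phi_{h,\theta}=(\mathcal H_hf_\theta)\circ T_\theta$. The orthogonal projection $\Pi$ commutes with $\mathcal K_h$. With $e_h=(1-t_h)^r\in[0,1]$ and $\varrho=\varrho_{g_\theta}$, this gives
\[
m_h(\theta)=\int(1-e_h)\dd\varrho,\quad\|\mathcal H_hf_\theta\|_2^2=\int(1-e_h)^2\dd\varrho,\quad\|\mathcal H_hf_\theta-g_\theta\|_2^2=\int e_h^2\dd\varrho .
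\]
Hence $0\le m_h(\theta)\le\M^2(\theta)$, and \eqref{phi} follows because $f_\theta$ is bounded. For $0\le s\le r$ the function $e_h/(h^2\Lambda)^s$ is bounded uniformly in $h$, which proves \eqref{bias}. For $s<r$ it tends to zero pointwise. The uniformly bounded quadratic forms $g\mapsto h^{-2s}\int e_h\dd\varrho_g$ on $H^s(\mathcal X)$ then tend to zero pointwise, and hence uniformly on compact sets. The cases $s=0$ and $s>0$ give the two limits in Proposition \ref{propbias}.
\end{proof}

The next lemma treats a deterministic parameter by the martingale argument of Hall (1984). Let $v_n^2(\theta)=\Var\,\hM_n^2(\theta)$.

\begin{lemma}\label{lemCLT}
Let $h+\beta_n\to0$. Then, uniformly on $\Theta$,
\begin{equation}\label{var}
v_n^2(\theta)=\frac4n\E a_\theta^2(Y)+s_n^2(\theta)(1+o(1)),\qquad\E a_\theta^2(Y)\to\sigma^2(\theta).
\end{equation}
For every sequence $\theta_n\in\Theta$,
\[
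\frac{\hM_n^2(\theta_n)-m_h(\theta_n)}{v_n(\theta_n)}\tod\mathcal N(0,1),\qquad\frac{\hat v_n(\theta_n)}{v_n(\theta_n)}=1+\op(1).
\]
\end{lemma}

\begin{proof}
We drop $\theta$ and write $D=h^{-p}$, $a_i=a(Y_i)$ and $b_{ij}=b(Y_i,Y_j)$. Then $D\to\infty$ and $D=o(n^2)$.

The symmetric Markov kernel $J_h^2/\nu_h$ has mean displacement $O(h)$. It defines a contraction of $L^2(\mathcal X)$ which converges to the identity on compactly supported Lipschitz functions, and therefore uniformly on compact subsets of $L^2(\mathcal X)$. Thus $\E J_\theta^2(Y_1,Y_2)=\nu_h(\|f_\theta\|_2^2+o(1))$. By Lemma \ref{lemK} and \eqref{ab}, $\E H_{12}^2$ and $\E b_{12}^2$ have the same expansion. Together with Lemma \ref{lembias}, this proves \eqref{var}. In particular,
\[
w:=n^2v_n^2\asymp n\E a_1^2+D\to\infty .
\]

By \eqref{ab}, $\E|b(y,Y)|^k\le CD^{k-1}$ for $k=2,4$. By the Schur test, the operator with kernel $b$ has norm at most $C$ on $L^2(q)$. So $e(y)=\E[a(Y)b(Y,y)]$ and $G(y,y')=\E[b(Y,y)b(Y,y')]$ satisfy
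\[
\E e^2(Y)\le C\E a_1^2,\qquad\E G^2(Y_1,Y_2)\le CD,\qquad G(y,y)\le CD .
\]
Now $n(\hM_n^2(\theta)-m_h)$ is the sum of the martingale differences $d_i=2a_i+\frac2{n-1}\sum_{j<i}b_{ij}$. Conditioning on $Y_i$ gives
\[
\sum_i\E d_i^4\le C(n\E a_1^2+D^2/n+D^3/n^2)=o(w^2).
\]
The sum of their conditional variances is
\[
4n\E a_1^2+\frac8{n-1}\sum_j(n-j)e(Y_j)+\frac4{(n-1)^2}\sum_{j,l}\{n-\max(j,l)\}G(Y_j,Y_l).
\]
It has mean $w$. As $G$ is a degenerate kernel, its variance is at most $C(n\E a_1^2+D^2/n+D)=o(w^2)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) yields the asymptotic normality.

For the variance estimator, put $\bar b_i=(n-1)^{-1}\sum_{j\ne i}b_{ij}$ and $\bar a=n^{-1}\sum_ia_i$. Then
\[
\bar H_i-\hM_n^2(\theta)=\frac{n-2}{n-1}(a_i-\bar a)+\bar b_i-R_n,\qquad n\bar a^2+nR_n^2=\Op(w/n).
\]
The sums $\sum a_i^2$, $\sum a_i\bar b_i$ and $\sum\bar b_i^2$ have means $n\E a_1^2$, $0$ and $\frac n{n-1}\E b_{12}^2$. By Hoeffding's variance formula, their variances are bounded by constant multiples of
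\[
n\E a_1^2,\qquad n\E e^2(Y)+D\E a_1^2,\qquad D^2/n+D^3/n^2+\E G^2(Y_1,Y_2),
\]
respectively. All three bounds are $o(w^2)$. In the same way, $n^{-2}\sum_{i\ne j}H_{ij}^2=\E b_{12}^2+\op(D)$. Hence $n^2\hat v_n^2=4n\E a_1^2+(4-2)\E b_{12}^2+\op(w)=w(1+\op(1))$.
\end{proof}

Part (a) of the following lemma is the central estimate. The Lipschitz bound of Lemma \ref{lemK} is useful only for $\|\theta-\theta'\|=o(h)$. The lemma shows that the kernels remain close at distances which do not shrink with $h$.

\begin{lemma}\label{lemH}
\begin{itemize}
\item[(a)] With $\zeta=\delta/(2p+12)$,
\[
\|(H_\theta-H_{\theta'})(Y_1,Y_2)\|_{\PP,2}\le Ch^{-p/2}(\|\theta-\theta'\|+h)^{\zeta}.
\]
\item[(b)] Under Assumption \ref{assS}, $\|(\psi_\theta-\psi_{\theta'})(Y)\|_{\PP,2}\le C\|\theta-\theta'\|^{\zeta'}$, where $\zeta'=s\zeta/(p+1+s)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\epsilon=\|\theta-\theta'\|+h$ and $R=\epsilon^{-1/(p+6)}$. By \eqref{ab} we may assume that $\epsilon$ is smaller than a suitable constant. Lemma \ref{lemK} gives $\E(H_\theta-J_\theta)^2\le C/h\le Ch^{-p}\epsilon$ and $|J_h|\le Ch^{-p}$. It therefore suffices to show that
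\begin{equation}\label{L1}
\E|J_\theta-J_{\theta'}|(Y_1,Y_2)\le CR^{-\delta}.
\end{equation}
Let $\mathcal G=\{y:R^{-1}\le\|A(y-\mu)\|\le R\}$. By \eqref{env}, $\PP(Y\notin\mathcal G)\le CR^{-\delta}$. By \eqref{ab}, the pairs outside $\mathcal G\times\mathcal G$ contribute at most $CR^{-\delta}$ to \eqref{L1}.

For $y_1,y_2\in\mathcal G$, put $\Delta=T_\theta(y_1)-T_\theta(y_2)$ and $\Delta'=T_{\theta'}(y_1)-T_{\theta'}(y_2)$. We claim that
\begin{equation}\label{iso}
\|\Delta-\Delta'\|\le C\epsilon R^4\|\Delta\| .
\end{equation}
With $z=A(y-\mu)$, we have $A'(y-\mu')=z+E(z)$, where $E(z)=(A'A^{-1}-I_p)z+A'(\mu-\mu')$. On the ball $\|z\|\le R$,
\[
\|\nabla E\|\le C\epsilon,\qquad\|E(z)\|\le C\epsilon R\le1/(2R).
\]
Multiplication by a cutoff gives a smooth map $F$ on $\R^p$ which equals $(\|z\|,z/\|z\|)$ for $\|z\|\ge1/(2R)$ and satisfies $\|\nabla F\|\le CR$ and $\|\nabla^2F\|\le CR^2$. For $y\in\mathcal G$,
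\begin{equation}\label{TT}
T_{\theta'}(y)-T_\theta(y)=F(z+E(z))-F(z).
\end{equation}
On the ball $\|z\|\le R$ the right-hand side is bounded by $C\epsilon R^2$, and its derivative by $C\epsilon R^3$. Since $\|z_1-z_2\|\le|u_1-u_2|+R\|v_1-v_2\|\le2R\|\Delta\|$, this proves \eqref{iso}. In particular, $\|\Delta\|/2\le\|\Delta'\|\le2\|\Delta\|$.

Apply the first moment bound of Lemma \ref{lemK} to $\theta$ and to $\theta'$. It shows that the pairs in $\mathcal G\times\mathcal G$ with $\|\Delta\|>Rh$ contribute at most $C/R$ to \eqref{L1}.

The remaining pairs have probability at most $C(Rh)^p$, and they satisfy $\|\Delta\|,\|\Delta'\|\le2R\epsilon\le1$. The kernel $J_h$ is a function of $u-u'$ and of the angle between $v$ and $v'$, with Lipschitz constant at most $Ch^{-p-1}$ in both. The angle is a Lipschitz function of $\|v-v'\|\in[0,1]$. By \eqref{iso}, these pairs contribute at most
\[
C(Rh)^p\cdot h^{-p-1}\cdot\epsilon R^4\cdot Rh=C\epsilon R^{p+5}=C/R .
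\]
This proves \eqref{L1}.

(b) The claim does not involve $r$, so we may take $r>s$. Use \eqref{TT} with $\epsilon=\|\theta-\theta'\|$, again assumed small, and $R=\epsilon^{-1/(p+6)}$. It gives
\[
\E\min\{1,\|T_\theta(Y)-T_{\theta'}(Y)\|^2\}\le C\epsilon^2R^4+CR^{-\delta}\le C\epsilon^{2\zeta}.
\]
For any auxiliary bandwidth $t\in(0,1]$, Lemma \ref{lemK} and Jensen's inequality yield $\|(\phi_{t,\theta}-\phi_{t,\theta'})(Y)\|_{\PP,2}\le Ct^{-p-1}\epsilon^\zeta$. By \eqref{phi} and \eqref{bias},
\[
\|(\psi_\theta-\psi_{\theta'})(Y)\|_{\PP,2}\le C(t^s+t^{-p-1}\epsilon^\zeta).
\]
Take $t=\epsilon^{\zeta/(p+1+s)}$.
\end{proof}

The criterion is discontinuous when $\mu$ passes through an observation. We next show that the jumps are negligible.

\begin{lemma}\label{lemD}
Let Assumption \ref{assK} hold and put $M=7+4/\delta$. With probability tending to one, for all $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le n^{-M}$,
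\begin{align*}
|m_h(\theta)-m_h(\theta')|+|S_n(\theta)-S_n(\theta')|&\le C/n,\\
|R_n(\theta)-R_n(\theta')|&\le C(1/n+\beta_n^2\log n)=o(\beta_n).
\end{align*}
\end{lemma}

\begin{proof}
Call $y$ regular if $\|y-\mu\|\ge n^{-2}/2$ and $\|y\|\le n^{4/\delta}$. Then $Y$ is irregular with probability at most $Cn^{-4}$, and $\|T_\theta(y)-T_{\theta'}(y)\|\le Cn^{-5}$ for regular $y$. We have $h^{-p}\le Cn^2$ and $h^{-p-1}\le Cn^3$. By Lemma \ref{lemK}, replacing $\theta$ by $\theta'$ therefore changes $H_\theta(y,y')$, $\phi_{h,\theta}(y)$ and $m_h(\theta)$ by at most $Cn^{-2}$ when $y,y'$ are regular.

For any constant $C_0$, the following statements hold with probability tending to one, by union bounds and the Chernoff bound:
\begin{itemize}
\item $\max_i\|Y_i\|\le n^{4/\delta}$ and $\min_{i\ne j}\|Y_i-Y_j\|>n^{-2}$;
\item each $Y_i$ has at most $C(nh^p+\log n)$ observations within distance $C_0h$.
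\end{itemize}
On this event, for each $\theta$ at most one observation $Y_i$ is irregular. As $a_\theta$ is bounded, the claim for $S_n$ follows. The radius of this $Y_i$ is at most $Cn^{-2}\le Ch$ under both parameters. For large $C_0$, both $H_\theta(Y_i,Y_j)$ and $H_{\theta'}(Y_i,Y_j)$ therefore vanish unless $\|Y_i-Y_j\|\le C_0h$. So $Y_i$ contributes at most
\[
Cn^{-2}h^{-p}(nh^p+\log n)=C(1/n+\beta_n^2\log n)
\]
to $|\hM_n^2(\theta)-\hM_n^2(\theta')|$. The claim for $R_n$ now follows from \eqref{hoef}.
\end{proof}

We call processes $Z_n$ on $\Theta$ asymptotically equicontinuous if $\sup_{\|\theta-\theta'\|\le\epsilon_n}|Z_n(\theta)-Z_n(\theta')|=\op(1)$ whenever $\epsilon_n\to0$.

\begin{lemma}\label{lemE}
Under Assumption \ref{assK}, the processes $R_n/\beta_n$ are asymptotically equicontinuous, and their supremum norms are $\Op(1)$. If Assumption \ref{assS} also holds with $s<r$, the same is true of $\sqrt nS_n$.
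\end{lemma}

\begin{proof}
We use two moment inequalities for $k\ge2$. For a bounded centered function $a$, Bernstein's inequality gives
\begin{equation}\label{mom1}
\Big\|\sum_ia(Y_i)\Big\|_{\PP,k}\le C_k\big\{\sqrt n\,\|a(Y)\|_{\PP,2}+\sup|a|\big\}.
\end{equation}
For a bounded symmetric degenerate kernel $b$, the inequality of Gin\'e et al.\ (2000, Section 3), combined with decoupling (de la Pe\~na, 1992), gives
\begin{equation}\label{mom2}
\Big\|\sum_{i\ne j}b(Y_i,Y_j)\Big\|_{\PP,k}\le C_k\Big\{n\|b(Y_1,Y_2)\|_{\PP,2}+\sqrt n\sup_y\|b(y,Y)\|_{\PP,2}+\sup|b|\Big\}.
\end{equation}
Hoeffding projections do not increase $L^2$-norms. Thus \eqref{ab}, \eqref{phi}, \eqref{bias} and Lemma \ref{lemH} yield
\begin{align*}
\beta_n^{-1}\|R_n(\theta)-R_n(\theta')\|_{\PP,k}&\le C_k\{(\|\theta-\theta'\|+h)^\zeta+n^{-1/2}+\beta_n\},\\
\sqrt n\,\|S_n(\theta)-S_n(\theta')\|_{\PP,k}&\le C_k\{\|\theta-\theta'\|^{\zeta'}+h^s+n^{-1/2}\}.
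\end{align*}
Let $Z_n$ be either process. Its increments have $k$-norm at most $C_k(\|\theta-\theta'\|^c+n^{-c})$, where $c>0$ does not depend on $k$.

Let $\pi_j$ map $\Theta$ to a nearest point of a $2^{-j}$-net in $\Theta$ with at most $C2^{jd}$ points, and put $j_n=\lceil M\log_2n\rceil$. Chaining gives, for $i\le j_n$,
\begin{equation}\label{chain}
\Big\|\sup_{\|\theta-\theta'\|\le2^{-i}}|Z_n(\pi_{j_n}\theta)-Z_n(\pi_{j_n}\theta')|\Big\|_{\PP,k}\le C_k\sum_{j=i}^{j_n}2^{2jd/k}(2^{-jc}+n^{-c}).
\end{equation}
For $k>4Md/c$, the right-hand side is at most $C_k(2^{-ic/2}+n^{-c/2})$. By Lemma \ref{lemD}, $\sup_\theta|Z_n(\theta)-Z_n(\pi_{j_n}\theta)|=\op(1)$. This proves the equicontinuity. The bound on the supremum norm follows, since $\E Z_n^2(\theta)\le C$ and $\Theta$ is compact.
\end{proof}

\begin{lemma}\label{lemS}
Let $1\le k\le p$, and let $q$ be a $k$ times continuously differentiable function, not necessarily a density, which satisfies \eqref{reg}. Then $\theta\mapsto g_\theta$ is continuous from $\Theta$ to $H^k(\mathcal X)$, and $\sup_\Theta\|g_\theta\|_{(k)}\le CB$ with $C$ independent of $q$.
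\end{lemma}

\begin{proof}
The norm $\|\cdot\|_{(k)}$ is equivalent to the sum of the $L^2$-norms of all derivatives of order at most $k$ with respect to $u$ and to infinitesimal rotations of $v$. A rotation derivative of $q(\mu+uA^{-1}v)$ produces a factor $u$, which is offset by the additional decay in \eqref{reg}. On $\{u>0\}$, all these derivatives of $f_\theta$ and $\Pi f_\theta$ are therefore bounded by $CB(1+u)^{-1-\delta}$, and they are continuous in $\theta$.

For $u\ge0$ we have $g_\theta=u^{p-1}w$, where $w$ is $k$ times continuously differentiable and $w(0,v)=q(\mu)-q(\mu)=0$. Hence the $u$-derivatives of $g_\theta$ of order at most $k-1\le p-1$ vanish at $u=0$, and the weak derivatives on $\mathcal X$ have no boundary terms. Dominated convergence completes the proof.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{prop21}}\label{B1}

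Continuity follows from \eqref{env}. The center of an elliptical law with a density is unique, and its shape matrix is unique up to a factor (Cambanis et al., 1981). Since $\det A=1$, there is at most one zero.

Suppose that $\sigma^2(\theta)=0<\M^2(\theta)$. Then $f_\theta\ge g_\theta=\M^2(\theta)$ on $\{f_\theta>0\}$. This is impossible, because $f_\theta$ is continuous on the connected space $\mathcal X$, vanishes at $u=0$, and is not identically zero.

It remains to study the behavior at infinity. Choose $t>0$ and balls $S\subset S'$ such that $q>2t$ on $S$ and $q\le t$ outside $S'$. Consider a sequence with $\|\mu\|+\|A\|\to\infty$. Along a subsequence, one of two cases occurs. If $\|A\|\to\infty$, the smallest eigenvalue of $A$ tends to zero, and $A(S'-\mu)$ lies in a slab of vanishing width. If $\|A\|$ is bounded, $A(S'-\mu)$ has bounded diameter and moves to infinity.

Fix $R>0$. In both cases, $A(S'-\mu)$ eventually covers at most half of each centered sphere of radius at least $R$. Also, at least half of the volume of $A(S-\mu)$ eventually lies in $\{\|z\|\ge R\}$. On such a sphere, any constant differs from $q(\mu+A^{-1}z)$ by at least $t/2$, either on the part inside $A(S-\mu)$ or on the part outside $A(S'-\mu)$. The second part has at least the area of the first. With $\bar q$ denoting the spherical mean of $q(\mu+A^{-1}\cdot)$, we get
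\[
\M^2(\theta)=\int\|z\|^{p-1}\{q(\mu+A^{-1}z)-\bar q(\|z\|)\}^2\dd z\ge R^{p-1}t^2\,\mathrm{vol}(S)/8 .
\]
As $R$ was arbitrary, $\M^2(\theta)\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm1}}

Since $g_{\theta_0}=0$, we have $\hM_n^2(\theta_0)=R_n(\theta_0)$. By \eqref{ab}, \eqref{phi} and Bernstein's inequality,
\[
\PP\big(|S_n(\theta)|>m_h(\theta)/2+t\big)\le2e^{-cnt},\qquad t>0 .
\]
Take $t=C\log n/n=o(\beta_n)$ with large $C$, apply a union bound over an $n^{-M}$-net, and use Lemma \ref{lemD}. This shows that, uniformly on $\Theta$,
\[
\hM_n^2(\theta)\ge m_h(\theta)/2+R_n(\theta)-\op(\beta_n).
\]
Consequently,
\begin{equation}\label{sand}
m_h(\hat\theta_n)/2+R_n(\hat\theta_n)-\op(\beta_n)\le\hM_n^2\le R_n(\theta_0).
\end{equation}
Lemma \ref{lemE} gives $m_h(\hat\theta_n)=\Op(\beta_n)$, so $\M^2(\hat\theta_n)=\op(1)$ by Proposition \ref{propbias}. By Proposition \ref{prop21} and compactness, $\hat\theta_n\to\theta_0$ in probability. A second application of Lemma \ref{lemE} yields $R_n(\hat\theta_n)=R_n(\theta_0)+\op(\beta_n)$. As $m_h\ge0$, \eqref{sand} now implies
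\begin{equation}\label{ex0}
m_h(\hat\theta_n)=\op(\beta_n)
\end{equation}
and $\hM_n^2=\hM_n^2(\theta_0)+\op(\beta_n)$. The normal limit follows from Lemma \ref{lemCLT}, because $a_{\theta_0}=0$. \qed

\subsection{Proof of Theorem \ref{thm2}}

Put $Z_n(\theta)=\{\hM_n^2(\theta)-\M^2(\theta)\}/\gamma_n$. By Proposition \ref{propbias}, the bias is $o(\gamma_n)$ uniformly on $\Theta$. By \eqref{hoef} and Lemma \ref{lemE}, $Z_n$ is therefore asymptotically equicontinuous and $\sup_\Theta|Z_n|=\Op(1)$.

We now use the standard argument for optimal values (compare Shapiro, 1991). We have $\M^2(\hat\theta_n)=\M^2+\Op(\gamma_n)$. So a nearest point $\bar\theta_n\in\Theta_0$ to $\hat\theta_n$ satisfies $\hat\theta_n-\bar\theta_n=\op(1)$. Hence
\begin{equation}\label{ex1}
0\le\M^2(\hat\theta_n)-\M^2\le\gamma_n\{Z_n(\bar\theta_n)-Z_n(\hat\theta_n)\}+1/n=\op(\gamma_n).
\end{equation}
It follows that $\hM_n^2=\hM_n^2(\bar\theta_n)+\op(\gamma_n)$. Since $\hM_n^2\le\inf_{\Theta_0}\hM_n^2(\theta)\le\hM_n^2(\bar\theta_n)$, we obtain \eqref{expan}.

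In case (i), $\sigma^2(\theta_0)>0$ by Proposition \ref{prop21}. By \eqref{var},
\[
v_n^2(\theta_0)\sim4\sigma^2(\theta_0)/n+s_n^2(\theta_0)\asymp\gamma_n^2 .
\]
The assertion follows from \eqref{expan} and Lemma \ref{lemCLT}.

In case (ii), $\beta_n=o(n^{-1/2})$. For each fixed $\theta$, \eqref{phi} gives
\[
Z_n(\theta)=\frac2{\sqrt n}\sum_i\{\psi_\theta(Y_i)-\M^2(\theta)\}+\op(1).
\]
The central limit theorem and the equicontinuity show that $Z_n$ converges weakly to $2\mathbb G$ in $\ell^\infty(\Theta)$, and that $\mathbb G$ has a continuous version. Now \eqref{rootn} follows from \eqref{expan} and the continuous mapping theorem. \qed

\subsection{Proof of Proposition \ref{propT}}

We first show that
\begin{equation}\label{unif}
\sup_{\theta\in\Theta_n}|\hM_n^2(\theta)-\M^2(\theta)|=\op(1).
\end{equation}
Put $t=\log n$. For $\theta\in\Theta_n$ and $y=\mu+uA^{-1}v$ with $u\ge0$, we have $\|A^{-1}\|\le t^{p-1}$ and $1+u\le2t^2(1+\|y\|)$. By \eqref{reg}, $f_\theta$ and its first derivatives are bounded by $Ct^C(1+u)^{-1-\delta}$. Thus $\|g_\theta\|_{(1)}\le Ct^C$, and \eqref{ab} holds with $Ct^C$ in place of $C$.

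By \eqref{bias}, the bias is at most $Ct^Ch^2\to0$. By \eqref{mom1} and \eqref{mom2},
\[
\|\hM_n^2(\theta)-m_h(\theta)\|_{\PP,k}\le C_kt^C\gamma_n .
\]
The set $\Theta_n$ has an $n^{-M}$-net with at most $Cn^{(M+1)d}$ points, and $\gamma_n$ is polynomially small. Taking $k$ large gives \eqref{unif} on the net. The proof of Lemma \ref{lemD} involves $\Theta$ only through \eqref{ab} and through factors $\|A\|$, $\|A^{-1}\|$ and $\|\mu\|$. Its bounds therefore hold on $\Theta_n$ with $Ct^C$ in place of $C$ and $C_0$, and they still tend to zero. This proves \eqref{unif}.

By Proposition \ref{prop21}, $\Theta=\{\theta:\M^2(\theta)\le\min_{\mathcal T}\M^2(\cdot)+1\}$ is compact, so it lies in $\Theta_n$ for large $n$. By \eqref{unif} it has the required property. \qed

\subsection{Proof of Theorem \ref{thm3}}

Assume that the assertion is false. Then $\rho_n^{-1}(W_n-\M^2)$ converges in distribution at every $q\in\mathcal Q_s$. The limit is that of \eqref{rootn} if $p=4s$, and it is zero if $p>4s$.

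We use Baire's theorem to find a density near which $W_n$ behaves uniformly. We then perturb this density by bumps with random signs, as in Bickel and Ritov (1988); see Ritov and Bickel (1990) for earlier lower bounds at a fixed density. The maps $q\mapsto f_\theta$ and $q\mapsto g_\theta$ in \eqref{fg} are linear. We write them as $f_\theta[q]$ and $g_\theta[q]$, and we write $\M^2[q]=\min_\Theta\|g_\theta[q]\|_2^2$.

\medskip\noindent
\textbf{Step 1: a Baire space of densities.}
Let $q_*$ be a mixture, with weights $1/3$ and $2/3$, of two normal densities with identity covariance and different means. It is skewed and hence not elliptical. The lower bound in Section \ref{B1} is uniform over the densities with $q_*/2\le q\le3q_*/2$, and $\|g_{(0,I_p)}[q]\|_2$ is bounded over them. Their minimizers over $\mathcal T$ thus lie in one compact set. Only such densities will occur, so we may assume that $\Theta$ is compact. (If the original set is $\mathcal T$, Assumption \ref{assS} is needed on all compact sets. This is ensured below.)

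Let $\mathcal D=\{e\in C_c^\infty(\R^p):\int e=0\}$, and let $\mathcal B$ be its closure under the norm
\[
\|e\|_{\mathcal B}=\max_{j\le s}\sup_y\frac{\|\nabla^je(y)\|}{q_*(y)}+\sum_{l\ge1}w_l\sup_{\|\mu\|+\|A\|\le l}\|g_\theta[e]\|_{(s)} .
\]
To choose the weights, apply Lemma \ref{lemS} with $k=p$ and the interpolation inequality $\|g\|_{(s)}\le\|g\|_2^{1-s/p}\|g\|_{(p)}^{s/p}$. For $e$ supported in the centered ball of radius $l'$, they bound the $l$th supremum by
\[
C(l,l')\,\|e\|_\infty^{1-s/p}\|e\|_{C^p}^{s/p},
\]
where $C(l,l')\ge1$ may be taken increasing in $l'$. We set $w_l=2^{-l}/C(l,l)$. For $e$ supported in a fixed ball, the series is then at most $C\|e\|_\infty^{1-s/p}\|e\|_{C^p}^{s/p}$. In particular, the norm is finite on $\mathcal D$, and $\mathcal B$ is a separable Banach space.

Let $\mathcal U$ be an open ball around $q_*$ in $q_*+\mathcal B$, of radius at most $1/2$ and so small that $\M^2[q]>0$ on $\mathcal U$. Its elements are densities between $q_*/2$ and $3q_*/2$ which satisfy \eqref{reg} with $k=\lfloor s\rfloor$. They satisfy Assumption \ref{assS} on every compact set, by Lemma \ref{lemS} and because uniform limits of continuous maps are continuous. Hence $\mathcal U\subset\mathcal Q_s$.

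\medskip\noindent
\textbf{Step 2: choice of the density.}
Let $\mathcal L_n(q)$ be the law of $\rho_n^{-1}(W_n-\M^2[q])$ under $q$. The maps $\mathcal L_n$ are continuous on $\mathcal U$ for the Prokhorov metric $d_P$, and they converge pointwise to a map $\mathcal L$. For each $j$, the closed sets
\[
F_{N,j}=\{q\in\mathcal U:d_P(\mathcal L_n(q),\mathcal L_m(q))\le1/j\text{ for all }m,n\ge N\},\qquad N\ge1,
\]
cover $\mathcal U$. By Baire's theorem, $\bigcap_j\bigcup_N\operatorname{int}F_{N,j}$ is a dense $G_\delta$-set. By the continuity of each $\mathcal L_N$, every point $q_0$ of this set satisfies
\begin{equation}\label{osg}
\mathcal L_n(q)\to\mathcal L(q_0)\qquad\text{as }n\to\infty\text{ and }q\to q_0\text{ jointly.}
\end{equation}

Next, for a suitable $C$,
\[
\|g_\theta[q]\|_2^2\le\|f_\theta[q]\|_2^2=\int\|A(y-\mu)\|^{p-1}q^2\dd y\le\Gamma[q]:=C\int(1+\|y\|)^{p-1}q^2\dd y .
\]
So $\Gamma-\M^2$ is a supremum of nonnegative quadratic forms. It is therefore convex, and it is continuous. By Mazur's theorem (Phelps, 1993, Theorem 1.20), a continuous convex function on an open convex subset of a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$-set. We can thus fix $q_0\in\mathcal U$ at which \eqref{osg} holds and $\M^2[\cdot]$ is G\^ateaux differentiable.

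From now on, $\psi_\theta$ and $\Theta_0$ refer to $q_0$. By \eqref{osg}, there are $r_0,C_1>0$ such that, for all large $n$,
\begin{equation}\label{tight}
\PP_q\big(|W_n-\M^2[q]|>C_1\rho_n\big)\le1/4\qquad\text{if }\|q-q_0\|_{\mathcal B}\le r_0 .
\end{equation}

\medskip\noindent
\textbf{Step 3: linearity at $q_0$.}
Fix $\theta_0\in\Theta_0$ and put $\psi=\psi_{\theta_0}$. We claim that, under $q_0$,
\begin{equation}\label{lin}
W_n=\M^2[q_0]+\frac2n\sum_i\{\psi(Y_i)-\M^2[q_0]\}+\op(\rho_n).
\end{equation}
For $p>4s$ this is immediate, since $n^{-1/2}=o(\rho_n)$.

Let $p=4s$, so that $\rho_n=n^{-1/2}$. For each $\theta\in\Theta_0$, we have $\M^2[q]\le\|g_\theta[q]\|_2^2$ with equality at $q_0$. The derivative of $\M^2[\cdot]$ at $q_0$ is therefore $e\mapsto2\int\psi_\theta e$. It follows that the functions $\psi_\theta$, $\theta\in\Theta_0$, agree almost everywhere up to constants, and $\mathcal L(q_0)=\mathcal N(0,4\sigma^2(\theta_0))$.

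The paths $q_0+te$, $e\in\mathcal D$, have the bounded scores $e/q_0$. These scores form a dense linear subspace of the centered functions in $L^2(q_0)$, because only constants are orthogonal to all of them. Hence the efficient influence function is $2(\psi-\M^2[q_0])$. By \eqref{osg}, $W_n$ is regular along these paths. A regular estimator whose limit is the centered normal law with the efficient variance is asymptotically linear in the efficient influence function (van der Vaart, 1998, Lemma 25.23). This proves \eqref{lin}.

\medskip\noindent
\textbf{Step 4: perturbation.}
Let $Q$ be a unit cube on which the first coordinate exceeds $1+\max_\Theta\mu_1$. Fix $\varphi\in C_c^\infty((0,1)^p)$ with $\int\varphi=0$ and $\int\varphi^2=1$. For constants $t,\lambda>0$, put
\[
a^2=t\rho_n,\qquad N=\lfloor\lambda n^{2/(4s+p)}\rfloor .
\]
Divide $Q$ into $N^p$ cubes $y_j+[0,1/N]^p$. With independent uniform signs $\varepsilon_j$, define
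\[
\varphi_j(y)=\varphi(N(y-y_j)),\qquad e_\varepsilon=a\sum_j\varepsilon_j\varphi_j,\qquad q_\varepsilon=q_0+e_\varepsilon .
\]
The bound in Step 1 gives $\|e_\varepsilon\|_{\mathcal B}\le CaN^s\le C\sqrt t\,\lambda^s$. Given $t$, we choose $\lambda$ so small that all $q_\varepsilon$ lie in $\mathcal U$ and satisfy \eqref{tight}.

Let $\bar\PP$ be the joint law of the signs and of a sample from $q_\varepsilon$. Put $c_j=a^2\int\varphi_j^2/q_0\le Ca^2N^{-p}$. The likelihood ratio of the sample with respect to $q_0$ has second moment
\[
\E\Big(1+\sum_j\varepsilon_j\varepsilon_j'c_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_jc_j^2\Big)\le\exp(Cn^2a^4N^{-p})=O(1),
\]
where $\varepsilon'$ is an independent copy of $\varepsilon$. By the Cauchy--Schwarz inequality, \eqref{lin} also holds under $\bar\PP$.

We now show that the measure has increased. For every $\theta\in\Theta$ and $u$, the function $f_\theta[e_\varepsilon](u,\cdot)$ vanishes outside the hemisphere $\{v:(A^{-1}v)_1>0\}$. The Cauchy--Schwarz inequality gives $\|\Pi f_\theta[e_\varepsilon]\|_2^2\le\|f_\theta[e_\varepsilon]\|_2^2/2$. Hence
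\[
\|g_\theta[e_\varepsilon]\|_2^2\ge\frac12\int\|A(y-\mu)\|^{p-1}e_\varepsilon^2\dd y\ge c_0a^2,
\]
where $c_0>0$ depends only on $\Theta$ and $p$.

For the cross term, Khintchine's inequality gives $\|\int we_\varepsilon\|_{\PP,k}\le C_kaN^{-p/2}(\int_Qw^2)^{1/2}$ for every $w\in L^2(Q)$. Since $q_0$ is bounded below on $Q$, Lemma \ref{lemH}(b) applies to $w=\psi_\theta-\psi_{\theta'}$. It also shows that $\theta\mapsto\int\psi_\theta e_\varepsilon$ is continuous. Chaining as in \eqref{chain}, now over all levels and without the term $n^{-c}$, yields
\[
\sup_\Theta\Big|\int\psi_\theta e_\varepsilon\Big|=\Op(aN^{-p/2})=\op(\rho_n),
\]
because $a\asymp N^{-s}$ and $s<p/2$. From
\[
\|g_\theta[q_\varepsilon]\|_2^2=\|g_\theta[q_0]\|_2^2+2\int\psi_\theta e_\varepsilon+\|g_\theta[e_\varepsilon]\|_2^2
\]
we conclude that $\M^2[q_\varepsilon]\ge\M^2[q_0]+c_0t\rho_n-\op(\rho_n)$. Together with \eqref{lin}, this gives, under $\bar\PP$,
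\[
\M^2[q_\varepsilon]-W_n\ge c_0t\rho_n-\frac2n\sum_i\Big\{\psi(Y_i)-\int\psi q_\varepsilon\Big\}-\op(\rho_n).
\]
By Chebyshev's inequality and $n^{-1/2}\le\rho_n$, the middle term is at most $4\rho_n\sup|\psi|$ in absolute value with probability at least $3/4$. For $c_0t>C_1+4\sup|\psi|$ this contradicts \eqref{tight}. \qed

\subsection{Proof of Theorem \ref{thm4}}

Let $n'=n-\lfloor\tau n\rfloor$. Lemma \ref{lemCLT} holds for every sequence $\theta_n$, so its two convergences are uniform on $\Theta$. Conditioning on the first part of the sample gives
\[
\frac{\tilde\M_n^2-m_h(\tilde\theta_n)}{v_{n'}(\tilde\theta_n)}\tod\mathcal N(0,1),\qquad\frac{\tilde v_n}{v_{n'}(\tilde\theta_n)}=1+\op(1).
\]
Since the first part has size proportional to $n$, \eqref{ex0} and \eqref{ex1} apply to $\tilde\theta_n$.

If $\M^2=0$, then $m_h(\tilde\theta_n)=\op(\beta_n)$ by \eqref{ex0}. By \eqref{phi}, the first term in the variance formula \eqref{var} is then $\op(\beta_n/n)=\op(\beta_n^2)$. So $v_{n'}(\tilde\theta_n)$ is of exact order $\beta_n$ with probability tending to one.

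If $\M^2>0$, then $m_h(\tilde\theta_n)-\M^2=\op(\gamma_n)$ by \eqref{ex1} and Proposition \ref{propbias}. Moreover, $\min_\Theta\sigma^2(\theta)>0$ by Proposition \ref{prop21}, so $v_{n'}(\theta)\asymp\gamma_n$ uniformly on $\Theta$.

In both cases $m_h(\tilde\theta_n)$ may be replaced by $\M^2$, and the stated orders of $\tilde v_n$ follow. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Babi\'c, S., Gelbgras, L., Hallin, M. and Ley, C. (2021). Optimal tests for elliptical symmetry: specified and unspecified location. \emph{Bernoulli} 27.
\item Bai, L. and Dette, H. (2025). Measuring deviations from spherical symmetry. arXiv:2510.18598.
\item Baringhaus, L. (1991). Testing for spherical symmetry of a multivariate distribution. \emph{Ann. Statist.} 19.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.
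\item Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23.
\item Cambanis, S., Huang, S. and Simons, G. (1981). On the theory of elliptically contoured distributions. \emph{J. Multivariate Anal.} 11.
\item Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory} 30.
\item Cholaquidis, A., Cuesta-Albertos, J., Fraiman, R. and Hern\'andez-Banadik, M. (2026). Testing invariance under parameterized group actions. arXiv:2604.09317.
\item de la Pe\~na, V. H. (1992). Decoupling and Khintchine's inequalities for $U$-statistics. \emph{Ann. Probab.} 20.
\item Durastanti, C. (2026). Adaptive estimation of Sobolev-type energy functionals on the sphere. arXiv:2602.04823.
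\item Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}. Birkh\"auser.
\item Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Koltchinskii, V. and Li, L. (1998). Testing for spherical symmetry of a multivariate distribution. \emph{J. Multivariate Anal.} 65.
\item Koltchinskii, V. and Sakhanenko, L. (2000). Testing for ellipsoidal symmetry of a multivariate distribution. In \emph{High Dimensional Probability II}. Birkh\"auser.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24.
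\item Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44.
\item Newey, W. K., Hsieh, F. and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. \emph{Econometrica} 72.
\item Phelps, R. R. (1993). \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed. Springer.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18.
\item Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Asymptotic normality of quadratic estimators. \emph{Stochastic Process. Appl.} 126.
\item Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.} 30.
\item Tang, Y. and Li, B. (2024). A nonparametric test for elliptical distribution based on kernel embedding of probabilities. \emph{Ann. Statist.} 52.
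\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
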